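\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_{\mathrm P}}
\newcommand{\mum}{\tilde\mu_m}
\newcommand{\pim}{\tilde\pi_m}
\newcommand{\est}{\tilde\theta_{m,n}}
\newcommand{\eps}{\varepsilon_m}

\title{Convergence Rate of the Decoupled CoVaR Estimator:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupled CoVaR estimator of Lin, Song and Hong fits two portfolio loss
functions to accuracy $a_m$ and then applies a batching procedure to $n$ new
scenarios. Their main theorem states that its error is
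$\OP(\max\{a_m,n^{-1/3}\})$. We give a short, self-contained proof that uses a
subset of the conditions on which their proof relies. The argument measures
errors on the probability scale, where both sorting steps of the estimator
produce beta random variables. It needs one Taylor expansion and the mean and
variance of the beta distribution, and it also gives a finite-sample bound for
every batch size and every number of batches.
\end{abstract}

\section{Introduction}

A financial institution tends to suffer its largest losses when other
institutions are also in distress. The systemic risk measure CoVaR of
\citet{AB} is designed to capture this dependence. Let $Z$ be a vector of risk
factors, let $\mu(Z)$ and $\pi(Z)$ be the losses of two portfolios, and fix
$\alpha,\beta\in(0,1)$. The value-at-risk (VaR) $q$ of the first portfolio and
the CoVaR $\theta$ of the second are defined by
\[
\Prob\{\mu(Z)\le q\}=\alpha,\qquad
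\Prob\{\pi(Z)\le\theta\mid\mu(Z)=q\}=\beta .
\]

Simulation never produces a scenario with $\mu(Z)=q$. \citet{HLH} deal with this
by splitting $n$ scenarios into batches and keeping, from each batch, the
scenario at the sample VaR. When $\mu$ and $\pi$ are known, their estimator has
error $\OP(n^{-1/3})$. In practice, $\mu$ and $\pi$ are often conditional
expectations that require a costly inner simulation. \citet{LSH} therefore fit
the two functions in a first stage, using $m$ scenarios, and apply batching to
the fitted functions in a second stage. Their Theorem~1 states that if the fits
converge at rate $a_m$, then the resulting estimator $\est$
satisfies\footnote{Statement numbers and comparisons refer to the November 2024
preprint. A journal version has since appeared in \emph{Operations Research}; we
have not examined its proofs.}
\begin{equation}\label{eq:rate}
\est-\theta=\OP\bigl(\max\{a_m,n^{-1/3}\}\bigr).
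\end{equation}

Their proof passes through the VaR and the CoVaR of the fitted losses. It
controls these two quantities with four lemmas and four auxiliary lemmas, which
establish convergence of derivatives and compute functional derivatives, using
the sensitivity formula of \citet{Hong} and an analogue for conditional
probabilities. For the second stage it invokes Theorem~3 of \citet{HLH}, which in
turn rests on moment estimates for sample quantiles and on the Berry--Esseen
theorem. Neither intermediate quantity appears in \eqref{eq:rate}, so one may
ask: \emph{Can the estimator be compared with the true CoVaR directly?}

We show that it can. Write $G(q,y)=\Prob\{\pi(Z)\le y\mid\mu(Z)=q\}$. We first
bound $G(q,\est)-\beta$, the error in the risk level that the estimator attains.
The estimator consists of two sorting steps, one within batches and one across
them, and an order statistic becomes a beta random variable when it is passed
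through the distribution function of its sample. This is true whatever the fitted
functions are. What remains is a single pointwise inequality
(Lemma~\ref{lem:taylor}), which expands the \emph{fitted} conditional
distribution around the \emph{true} one on the probability scale. Only the true
distribution is differentiated in this expansion, and only the true distribution
is inverted at the end.

The ingredients have earlier sources. Working with the joint density of the losses
and their rescaled errors is the device of \citet{GJ}. \citet{LSH} use it too,
and our Lemma~\ref{lem:fit} is a simple case of the calculations behind their
Lemmas~1 and~3. The mixture formula \eqref{eq:mixture} belongs to the classical
theory of concomitants \citep{Yang}. Combining it with a second-order expansion to
bound the bias of a batch is the idea of Lemma~3 of \citet{HLH}, the closest
precedent for our argument. They expand on the loss scale, for a fixed
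distribution, and assume a global bound on the second derivative of the
conditional distribution function. Expanding in a uniform order statistic instead
is a classical technique; see \citet{DJ} and \citet[Section~4.6]{DN}. In related
work, \citet{BCK} bound the distance between nearest-neighbor concomitants and
an exact conditional sample, at a known conditioning point. Our contribution is
to treat the fitting error and the batching bias in one inequality, which removes
the need for the intermediate quantities, the sensitivity formulas and the limit
theorem.

Section~\ref{sec:estimator} recalls the estimator. Section~\ref{sec:analysis}
contains the whole proof, and Section~\ref{sec:conclusions} concludes. The
Appendix compares our assumptions with those of \citet{LSH}.

\section{The Decoupled Estimator}\label{sec:estimator}

Algorithm~\ref{alg} restates the procedure of \citet{LSH}. Here $\Gamma$ is the
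budget of inner-level observations, $l\ge1$ is a constant, and $k$ and $h$ are
positive integers.

\begin{algorithm}[ht]
\caption{Decoupled Estimation of CoVaR}\label{alg}
\begin{description}
\item[Step 1.] From $m=\Gamma/l$ scenarios with $l$ inner-level observations
each, construct approximations $\mum$ and $\pim$ of $\mu$ and $\pi$ by any
smoothing technique.
\item[Step 2.] Independently of Step~1, draw $n=kh$ independent copies of $Z$
and split them into $k$ batches of size $h$.
\item[Step 3.] In batch $i$, select the scenario with the
$\lceil\alpha h\rceil$-th smallest value of $\mum$. Let $T_i$ and $W_i$ be the
values of $\mum$ and $\pim$ at that scenario.
\item[Step 4.] Return $\est$, the $\lceil\beta k\rceil$-th smallest of
$W_1,\dots,W_k$.
\end{description}
\end{algorithm}

Step~1 is the first stage, and $\Prob_m$ and $\E_m$ denote probability and
expectation conditional on it. Under $\Prob_m$ the fitted functions are fixed and
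the pairs $(T_i,W_i)$ are independent and identically distributed (i.i.d.).
Asymptotic statements refer to $m,n\to\infty$, with no relation imposed between
$m$ and $n$.

\section{Analysis of the Convergence Rate}\label{sec:analysis}

We first state the assumptions and prove three short lemmas. We then bound the
error in the attained risk level and convert that bound into \eqref{eq:rate}.

\subsection{Assumptions and Preliminary Results}

Let $a_m\to0$ be a deterministic positive sequence, and define the rescaled errors
$\eta_m=(\mum-\mu)/a_m$ and $\gamma_m=(\pim-\pi)/a_m$. The following assumption
is implied by the regularity conditions of \citet{LSH}; see
Appendix~\ref{app:conditions}.

\begin{assumption}\label{as:reg}
For all large $m$, the following holds almost surely. Under $\Prob_m$, the vector
$(\mu(Z),\eta_m(Z))$ has a density $b_m(x,u)$, and
$(\mu(Z),\eta_m(Z),\pi(Z),\gamma_m(Z))$ has a density $\rho_m(x,u,y,v)$. The
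functions $b_m$ and $R_m(x,u,y,v)=\int_{-\infty}^y\rho_m(x,u,t,v)\,dt$ are twice
differentiable in $x$, and
\[
|\partial_x^ib_m|\le\bar b_m(u),\qquad
|\partial_x^iR_m|\le\bar\rho_m(u,v)\quad(i=0,1,2),\qquad
\rho_m\le\bar\rho_m(u,v)
\]
everywhere, for functions $\bar b_m$ and $\bar\rho_m$ that satisfy
\[
\int(1+|u|)\,\bar b_m(u)\,du+\iint(1+|u|+|v|)\,\bar\rho_m(u,v)\,du\,dv\le K_m .
\]
Here $K_m<\infty$ is determined by the first stage, and $K_m=\OP(1)$.
\end{assumption}

From now on $m$ is this large, and we put $\eps=K_ma_m$. Let $F$ and $f$ be the
distribution function and density of $\mu(Z)$. For each $y$, let $p(\cdot,y)$ be
the density of the measure $A\mapsto\Prob\{\mu(Z)\in A,\ \pi(Z)\le y\}$. Define
$F_m$, $f_m$ and $p_m$ in the same way from $(\mum(Z),\pim(Z))$ under $\Prob_m$.
Since $\mum=\mu+a_m\eta_m$ and $\pim=\pi+a_m\gamma_m$, Tonelli's theorem gives
\begin{equation}\label{eq:shift}
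\begin{gathered}
F_m(x)=\int\!\!\int_{-\infty}^{x-a_mu}b_m(t,u)\,dt\,du,\qquad
f_m(x)=\int b_m(x-a_mu,u)\,du,\\
p_m(x,y)=\iint R_m(x-a_mu,u,y-a_mv,v)\,du\,dv .
\end{gathered}
\end{equation}
The same formulas without the shifts $a_mu$ and $a_mv$ give $F$, $f$ and $p$.

By dominated convergence, these versions of $f,p,f_m,p_m$ are twice differentiable
in $x$, and they and their first two $x$-derivatives are bounded uniformly in
$(x,y)$. A measure has at most one continuous density, so $f$ and $p$, and hence
their bounds, depend neither on $m$ nor on the first stage. The inequalities
$0\le p\le f$ and $0\le p_m\le f_m$ hold for almost every $x$, and so by
continuity for every $x$. Thus, with the convention $0/0=0$, the conditional
distribution functions
\[
G(x,y)=p(x,y)/f(x),\qquad G_m(x,y)=p_m(x,y)/f_m(x)
\]
take values in $[0,1]$. In this notation $F(q)=\alpha$ and $G(q,\theta)=\beta$.

\begin{assumption}\label{as:pos}
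$f(q)>0$ and $\partial_yG(q,\theta)>0$.
\end{assumption}

\citet{LSH} state the first inequality and use the second implicitly.
Appendix~\ref{app:example} shows that \eqref{eq:rate} can fail without the second.

\begin{lemma}\label{lem:fit}
Under Assumption~\ref{as:reg}, for all $x,y\in\R$,
\[
|F_m(x)-F(x)|\le\eps\qquad\text{and}\qquad f(x)\,|G_m(x,y)-G(x,y)|\le2\eps .
\]
\end{lemma}

\begin{proof}
Both $b_m(x,u)$ and $\int_{-\infty}^xb_m(t,u)\,dt$ are Lipschitz in $x$ with
constant $\bar b_m(u)$, and $R_m$ is Lipschitz in each of $x$ and $y$ with constant
$\bar\rho_m(u,v)$. Removing the shifts in \eqref{eq:shift} therefore shows that
$|F_m-F|$, $|f_m-f|$ and $|p_m-p|$ are each at most $\eps$. Finally,
$f\,(G_m-G)=(p_m-p)+G_m\,(f-f_m)$ and $0\le G_m\le1$.
\end{proof}

The next lemma is the main step. It measures the distance from $x$ to $q$ by
$D(x)=F(x)-\alpha$. Because $D$ is bounded, a local expansion extends to the whole
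line, and no tail estimate is needed.

\begin{lemma}\label{lem:taylor}
Under Assumptions~\ref{as:reg} and~\ref{as:pos}, there are a constant $C$ and a
function $\lambda$ with $|\lambda|\le C$, depending only on $\alpha$ and the law of
$(\mu(Z),\pi(Z))$, such that for all $x,y\in\R$,
\begin{equation}\label{eq:key}
\bigl|G_m(x,y)-G(q,y)-\lambda(y)D(x)\bigr|\le C\bigl(\eps+D(x)^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $f\ge\delta$ on $I=[q-\delta,q+\delta]$. On $I$ we may
use $s=D(x)$ as the coordinate, and then $\partial_s=f^{-1}\partial_x$. With primes
denoting $x$-derivatives,
\[
\partial_sG=\frac{p'}{f^2}-\frac{pf'}{f^3},\qquad
\partial_s^2G=\frac{p''}{f^3}-\frac{3p'f'+pf''}{f^4}+\frac{3p(f')^2}{f^5}.
\]
Both are bounded in absolute value on $I\times\R$ by some constant $M$. Let
$\lambda(y)$ be the value of $\partial_sG$ at $x=q$, that is, at $s=0$.

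If $x\in I$, Lemma~\ref{lem:fit} and Taylor's theorem in $s$ bound the left side of
\eqref{eq:key} by $2\eps/\delta+MD(x)^2/2$. If $x\notin I$, then
$\delta^2\le|D(x)|\le1$, so the left side is at most
$1+M\le(1+M)\delta^{-4}D(x)^2$.
\end{proof}

The last lemma is a standard fact, which we apply to each of the two sorting steps.

\begin{lemma}\label{lem:beta}
Let $\tau\in(0,1)$, and let $\xi$ be the $\lceil\tau N\rceil$-th smallest of $N$
i.i.d.\ random variables with continuous distribution function $\Phi$. Then
\[
\bigl|\E[\Phi(\xi)-\tau]\bigr|\le1/N\qquad\text{and}\qquad
\E\bigl[(\Phi(\xi)-\tau)^2\bigr]\le1/N .
\]
\end{lemma}

\begin{proof}
Put $r=\lceil\tau N\rceil$. The nondecreasing map $\Phi$ turns the sample into
i.i.d.\ uniform variables, so $\Phi(\xi)$ has the $\mathrm{Beta}(r,N+1-r)$
distribution. Its mean $r/(N+1)$ is within $1/(N+1)$ of $\tau$, and its variance is
$r(N+1-r)/[(N+1)^2(N+2)]\le1/(4N)$. Since $(N+1)^{-2}\le1/(4N)$, both bounds follow.
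\end{proof}

\subsection{Convergence Rate of the Decoupled Estimator}

\begin{proposition}\label{prop:level}
Under Assumptions~\ref{as:reg} and~\ref{as:pos}, for all positive integers $k$
and $h$, almost surely,
\[
\E_m\bigl|G(q,\est)-\beta\bigr|\le C\Bigl(4\eps+\frac2h\Bigr)+\frac1{\sqrt k},
\]
where $C$ is the constant of Lemma~\ref{lem:taylor}.
\end{proposition}

\begin{proof}
Let $H(y)=\Prob_m\{W_1\le y\}$. The $h$ values of $\mum$ in the first batch are
almost surely distinct and determine which scenario is selected. The scenarios are
independent, so given these values, a scenario with $\mum=x$ satisfies $\pim\le y$
with probability $G_m(x,y)$. Hence
\begin{equation}\label{eq:mixture}
H(y)=\E_m[G_m(T_1,y)].
\end{equation}
By Lemma~\ref{lem:fit}, $D(T_1)$ and $F_m(T_1)-\alpha$ differ by at most $\eps$.
Both lie in $[-1,1]$, so their squares differ by at most $2\eps$.
Lemma~\ref{lem:beta} with $(\xi,\Phi,N,\tau)=(T_1,F_m,h,\alpha)$ therefore gives
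\[
\bigl|\E_m[D(T_1)]\bigr|\le\eps+1/h,\qquad \E_m\bigl[D(T_1)^2\bigr]\le2\eps+1/h .
\]
Setting $x=T_1$ in \eqref{eq:key} and taking expectations, we obtain
\begin{equation}\label{eq:uniform}
|H(y)-G(q,y)|\le C(4\eps+2/h)\qquad\text{for every }y\in\R .
\end{equation}

The function $H$ is continuous, because $W_1$ equals one of $h$ random variables
that each have a density. Lemma~\ref{lem:beta} with
$(\xi,\Phi,N,\tau)=(\est,H,k,\beta)$ and the Cauchy--Schwarz inequality give
$\E_m|H(\est)-\beta|\le k^{-1/2}$. Combining this with \eqref{eq:uniform} at
$y=\est$ proves the claim.
\end{proof}

We can now prove Theorem~1 of \citet{LSH}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:pos} hold, that $n=kh$, and that
$\sqrt k/h\to c\in(0,\infty)$ as $n\to\infty$. Then
$\est-\theta=\OP(\max\{a_m,n^{-1/3}\})$. In particular, $\est-\theta=\OP(a_m)$
when $n^{-1/3}\le a_m$.
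\end{theorem}

\begin{proof}
The function $G(q,\cdot)$ is nondecreasing and has a positive derivative at
$\theta$, where it equals $\beta$. So there is $\kappa>0$ with
\[
|G(q,y)-\beta|\ge\kappa\min\{|y-\theta|,1\}\qquad\text{for all }y\in\R .
\]
Since $n/h^3\to c^2$ and $n/k^{3/2}\to1/c$, both $1/h$ and $k^{-1/2}$ are
$\mathcal O(n^{-1/3})$. Writing $e_{m,n}=\max\{a_m,n^{-1/3}\}$, we get from
Proposition~\ref{prop:level} a deterministic constant $C'$ such that
\[
\E_m\bigl[\min\{|\est-\theta|,1\}\bigr]\le C'(K_m+1)\,e_{m,n}.
\]
Fix $L,t>0$. Once $t\,e_{m,n}\le1$, Markov's inequality under $\Prob_m$, applied
on the event $\{K_m\le L\}$, yields
\[
\Prob\bigl\{|\est-\theta|>t\,e_{m,n}\bigr\}\le\Prob\{K_m>L\}+C'(L+1)/t .
\]
As $K_m=\OP(1)$, choosing first $L$ and then $t$ makes the right side arbitrarily
small for all large $m$.
\end{proof}

We add two comments. First, Proposition~\ref{prop:level} holds for every $k$ and
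$h$, and the fitted functions enter it only through $\eps$. It therefore does not
matter that the distribution sampled in the second stage changes with $m$. The same
proof gives $\est-\theta=\OP(a_m+h^{-1}+k^{-1/2})$ whenever $m,h,k\to\infty$, and
the condition $\sqrt k/h\to c$ serves only to balance the last two terms.

Second, \citet{LSH} also assume that $\|\mum-\mu\|_\infty$ and
$\|\pim-\pi\|_\infty$ are $\OP(a_m)$. We did not need this, because the regularity
conditions on the rescaled errors already give Lemma~\ref{lem:fit}. It does not
follow that an $L^2$ rate would suffice, since Assumption~\ref{as:reg} itself
restricts the errors on every level set of $\mu$.

\section{Conclusions}\label{sec:conclusions}

The convergence rate of the decoupled CoVaR estimator follows from one pointwise
expansion and two applications of the moments of a uniform order statistic. The
fitting error, the batching bias and the sampling error appear as the three terms
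of a finite-sample bound on the attained risk level, and one inversion of the true
conditional distribution turns that bound into the rate.

\appendix
\section{Comparison of the Assumptions}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Regularity Conditions}\label{app:conditions}

The conditions of \citet{LSH} are listed in their Appendix~B, where our $\rho_m$
and $R_m$ are called $h_m$ and $h_m^Y$. For $i=0,1,2$, their Lemma~1 assumes
$|\partial_x^ib_m|\le\bar b_{m,i}(u)$, and their Lemma~3 assumes
$|\partial_x^ih_m^Y|\le\bar h^Y_{m,i}(u,v)$ and $h_m\le\bar h_{m,0}(u,v)$. The
weighted integrals of these bounds are assumed to have finite suprema over $m$,
denoted $B_{r,i}$, $H_i^Y$ and $H_0$. So Assumption~\ref{as:reg} holds with
\[
\bar b_m=\sum_{i=0}^2\bar b_{m,i},\qquad
\bar\rho_m=\bar h_{m,0}+\sum_{i=0}^2\bar h^Y_{m,i},
\]
and with $K_m$ equal to the sum of the two integrals in that assumption. Indeed,
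\[
\sup_mK_m\le H_0+\sum_{i=0}^2\bigl(B_{0,i}+B_{1,i}+H_i^Y\bigr),
\]
so $K_m=\OP(1)$ whether their suprema are read as constants or as almost surely
finite random variables. We do not use their conditions on higher moments, on
$\partial_xh_m$ and $\partial_yh_m$, or on $h_m^X$.

As for Assumption~\ref{as:pos}, the condition $f(q)>0$ is among the hypotheses of
their Lemma~2. The condition $\partial_yG(q,\theta)>0$ is not listed, but the
proofs of their Propositions~3 and~4 divide by quantities that converge to this
derivative. It is also part of Assumption~1 of \citet{HLH}, whose theorem they
apply.

\subsection{An Example With Zero Conditional Density}\label{app:example}

Let $Z=(Z_1,\dots,Z_4)$ have independent components with smooth, compactly
supported densities. Let the density of $Z_1$ be positive at its $\alpha$-quantile,
and let $Z_2$ have a unique $\beta$-quantile $\theta$ at which its density
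vanishes. Put
\[
\mu(z)=z_1,\quad \pi(z)=z_2,\quad \mum(z)=z_1+a_mz_3,\quad \pim(z)=z_2+a_mz_4 .
\]
Then $\rho_m$ is smooth, compactly supported and independent of $m$. All the
conditions listed by \citet{LSH} hold, but $\partial_yG(q,\theta)=0$.

Take $k=h^2$, and let $m$ grow fast enough that $a_m\le k^{-1/2}=n^{-1/3}$. The
selection in Step~3 involves only $Z_1$ and $Z_3$, so the $W_i$ are i.i.d.\ copies
of $Z_2+a_mZ_4$. Since $\Prob\{Z_2\le y\}=\beta+\mathcal O((y-\theta)^2)$, we have
$H(\theta\pm tk^{-1/2})=\beta+\mathcal O(1/k)$ for each fixed $t>0$. Now
$\est\le y$ exactly when at least $\beta k$ of the $W_i$ are at most $y$. By the
normal approximation to the binomial distribution, this event has probability
tending to $1/2$ at both $y=\theta-tk^{-1/2}$ and $y=\theta+tk^{-1/2}$. Hence
$\Prob\{|\est-\theta|\le tn^{-1/3}\}\to0$ for every $t$, and \eqref{eq:rate} fails.

\end{document}
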